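# Statistics of extremes without the uncensored observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information about the extreme value index is lost when every uncensored value is erased from a randomly censored sample, so that only the censoring times and the indicators remain. In the centre of the distribution this erasure lowers the rate of convergence. In the tail it does not. We construct asymptotically normal estimators in all three domains of attraction and determine the loss exactly. If $p$ is the limiting proportion of uncensored extremes, the information above a given threshold is multiplied by $p(1-p)$, in every tail model that is stable under raising the threshold. For Pareto-type tails, when bias is taken into account and all estimators are admitted, the erasure amounts to multiplying the sample size by $p(1-p)(1-\rho)^{-1/\rho}$, where $\rho$ is a second-order parameter.

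## 1. Introduction

Let $X$ be a lifetime with distribution function (df) $F$, and let $Y$ be an independent censoring time with df $G$. A right-censored sample consists of $n$ independent copies of

$$Z=\min(X,Y),\qquad \delta=1\{X\le Y\}. \tag{1}$$

Einmahl, Fils-Villetard and Guillou (2008), henceforth EFG, estimate the extreme value index $\gamma_1$ of $F$ by applying a standard estimator to the $k$ largest $Z$'s and dividing by the fraction of them that is uncensored. This fraction tends to a limit $p$. In their application to AIDS survival, $p$ is about $0.28$, so most of the extremes are not lifetimes at all.

This suggests asking what the *uncensored* values contribute. When a study closes on a fixed date, $Y$ is the time from entry to that date, and it is known for everybody. Suppose that we erase all dates of death and keep only the copies of

$$(Y,\delta). \tag{2}$$

Not a single lifetime is left. Can $\gamma_1$ still be estimated, and how many observations (2) are needed to replace one observation (1)?

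Observations of the form (2) are called current status data. They determine $F$ at a point only at rate $n^{-1/3}$ (Groeneboom and Wellner (1992)), although some smooth functionals can be estimated at rate $n^{-1/2}$ (Huang and Wellner (1995)). The methods developed for censored extremes use the uncensored values. Besides EFG, see Beirlant *et al.* (2007, 2010), Worms and Worms (2014), Bladt and Rodionov (2023) and Necir *et al.* (2026). Sen and Tan (2007) apply extreme value theory to current status data, but in order to estimate a cure rate.

The closest work that we know of is Liu and Wang (2025). They study a binary response whose covariate has a Pareto-type tail in both outcome groups, and they obtain the decay of the response probability from the two tail indices. In another language, this gives an estimator for our case $\gamma_1>0$. Gardes and Stupfler (2015) combine two tail indices in a similar way under random truncation. We are not aware of results for $\gamma_1\le0$, or of any comparison of the best accuracies attainable from (1) and (2).

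Such a comparison is our main aim. We first construct estimators from (2) that converge at rate $\sqrt k$ under a second-order condition on $F$ alone. We then show that the information bounds for $\gamma_1$ in the two experiments have ratio $p(1-p)$, regardless of the sign of $\gamma_1$ and of the nuisance terms in the tail model. Finally, for Pareto-type tails, we find the exact asymptotic length of the shortest equal-tailed confidence interval in each experiment. Section 2 contains the results and their proofs. Section 3 treats three examples, and Section 4 returns to the AIDS study.

## 2. Estimators and main results

Write $\overline F=1-F$, $\Lambda_F=-\log\overline F$ and $U=(1/\overline F)^{\leftarrow}$. Let $\lambda_F$ and $\lambda_G$ be the hazard rates, and let $H$ be the df of $Z$. Throughout, $F$ and $G$ are absolutely continuous, with a common right endpoint $\tau\le\infty$ and positive densities near $\tau$. The df $F$ is in the max-domain of attraction with index $\gamma_1\in\mathbb R$, and

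$$\mathbb P(\delta=1\mid Z=z)=\frac{\lambda_F(z)}{\lambda_F(z)+\lambda_G(z)}\longrightarrow p\in(0,1),\qquad z\uparrow\tau. \tag{3}$$

This is the setting of the three cases of EFG, except that $p=1$ is excluded. We put $q=1-p$, $\gamma=p\gamma_1$ and $\bar\delta_i=1-\delta_i$. The superscripts rc and cs refer to the data (1) and (2).

Let $C_1>C_2>\cdots$ be the censored observations, that is, the $Y_i$ with $\bar\delta_i=1$. Given the $Y_i$, the $\bar\delta_i$ are independent Bernoulli variables with means $\overline F(Y_i)$, and these means are small in the tail. We therefore fit a function $Q$ to $\overline F$ by maximizing the Poisson criterion

$$\sum_{i:\,C_{m+1}<Y_i\le C_1}\{\bar\delta_i\log Q(Y_i)-Q(Y_i)\}. \tag{4}$$

The *Hill-type estimator* $\widehat\gamma_1^{(H)}$ is the fitted value of $\xi$ for $Q(y)=c(y/C_{m+1})^{-1/\xi}$. It solves

$$\frac1m\sum_{j=1}^m\log C_j=\frac{\sum Y_i^{-1/\xi}\log Y_i}{\sum Y_i^{-1/\xi}},$$

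where the sums on the right run over the indices in (4). There is at most one solution, since (4) is strictly concave in $(\log c,1/\xi)$. The *ML-type estimator* $\widehat\gamma_1^{(ML)}$ is the value of $\xi$ at a local maximum for

$$Q(y)=c\{1+\xi(y-C_{m+1})/\sigma\}^{-1/\xi}.$$

Let $m\to\infty$ and $m/n\to0$. Put $k=m/q$ and define $t=t_n$ by $n\overline H(t)=k$. About $k$ of the $Z$'s exceed $C_{m+1}$, so $k$ has the same meaning as in EFG.

We use the usual second-order conditions. For some $\rho_1\le0$, some function $A\to0$ of eventually constant sign and all $x>0$, we require, as $u\to\infty$, either

$$\frac{\log U(ux)-\log U(u)-\gamma_1\log x}{A(u)}\longrightarrow\int_1^xv^{\rho_1-1}\,dv \tag{5}$$

or, for some positive function $a$,

$$\frac1{A(u)}\left\{\frac{U(ux)-U(u)}{a(u)}-\int_1^xv^{\gamma_1-1}\,dv\right\}\longrightarrow\int_1^xv^{\gamma_1-1}\int_1^vw^{\rho_1-1}\,dw\,dv. \tag{6}$$

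No rate of convergence is assumed in (3).

**Theorem 1.** *Let $\sqrt k\,A(1/\overline F(t))\to\mu\in\mathbb R$ and put $\rho=p\rho_1$. If $\gamma_1>0$ and (5) holds, then*

$$\sqrt k(\widehat\gamma_1^{(H)}-\gamma_1)\xrightarrow{d}\mathcal N\left(\frac{\mu}{(1-\rho)^2},\ \frac{\gamma_1^2}{p^2q}\right). \tag{7}$$

*If $\gamma>-\frac12$ and (6) holds, then there is a sequence of local maxima, existing with probability tending to one, for which*

$$\sqrt k(\widehat\gamma_1^{(ML)}-\gamma_1)\xrightarrow{d}\mathcal N\left(\frac{\mu(1+\gamma)}{(1-\rho)^2(1+\gamma-\rho)},\ \frac{(1+\gamma)^2}{p^4q}\right). \tag{8}$$

A trimmed version, described after the proof, is asymptotically normal at rate $\sqrt k$ for $\gamma\le-\frac12$ as well.

**Corollary 1.** *Assume the conditions for (7), with $\rho_1<0$, and let $d_n=\overline F(t)/\varepsilon_n\to\infty$. Let $\widehat x$ solve $\widehat Q(\widehat x)=\varepsilon_n$, where $\widehat Q$ is the Hill-type fit. Then $(\sqrt k/\log d_n)\log\{\widehat x/U(1/\varepsilon_n)\}$ has the limit law in (7).*

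For comparison, the adapted Hill estimator of EFG has limit $\mathcal N(\mu/(1-\rho),\gamma_1^2/p)$; see also Brahimi *et al.* (2015). In (7), the variance is divided by $pq$ and the bias by $1-\rho$. We show next that these factors are properties of the two experiments.

We measure time on the scale

$$s=s(y)=\{\Lambda_F(y)-\Lambda_F(t)\}/p.$$

Put $\langle f,g\rangle=\int_{\mathbb R}fg\,e^{-s}ds$ and $\langle f,g\rangle_+=\int_0^\infty fg\,e^{-s}ds$, with norms $\|\cdot\|$ and $\|\cdot\|_+$. Let $\mathcal H$ be the space of measurable $h$ such that $|h(s)|\le Me^{bs}1\{s\ge-M\}$ for some $M$ and some $b\in(0,\frac12)$. Define

$$Ph(s)=\int_{-\infty}^sh(u)\,du,\qquad Th(s)=\int_0^\infty h(s+u)e^{-u}\,du.$$

For $h\in\mathcal H$, let $F_{n,h}$ have hazard rate $\{1+k^{-1/2}h(s(y))\}\lambda_F(y)$, with the factor in braces truncated to $[\frac12,\frac32]$. With probability tending to one, the truncation acts only beyond the largest $Z_i$. The df $G$ is kept fixed.

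A *tail model* is a linear space $\mathcal V$ of restrictions to $[0,\infty)$ of functions in $\mathcal H$, together with a linear functional $\kappa$ on $\mathcal V$. The space lists the perturbations allowed above the threshold, and $k^{-1/2}\kappa(v)$ is the change in $\gamma_1$ that the model attaches to $v$. Below the threshold nothing is assumed: we admit every $h\in\mathcal H$ whose restriction $v$ is in $\mathcal V$, and write $\kappa(h)=\kappa(v)$. The model is *stable* if

$$v(\cdot+u)\in\mathcal V\quad\text{and}\quad\kappa(v(\cdot+u))=\kappa(v)\qquad\text{for all }v\in\mathcal V,\ u>0.$$

In words, raising the threshold changes neither the model nor its extreme value index.

Differentiating the logarithm of the hazard rate with respect to the parameters gives the following examples, where $g(s)=\int_0^se^{-\gamma u}du$.

- In the Pareto model, $\mathcal V$ consists of the constants.
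- In the generalized Pareto model with $\gamma>-\frac12$, it is spanned by $g$ and $e^{-\gamma s}$.
- In the extended models used for bias reduction, any number of terms $e^{\rho_js}$ with $\rho_j<0$ are added.

In each case $\kappa(v)=-p^{-1}\lim_{s\to\infty}(v'+\gamma v)(s)$, and the model is stable.

An estimator $\widehat\gamma_1$ is *regular* in a tail model if, under $F_{n,h}$, the variable $\sqrt k(\widehat\gamma_1-\gamma_1)-\kappa(h)$ has the same limit law for all admitted $h$. Suppose that the experiment is locally asymptotically normal (LAN) with information $I(h)$. By the convolution theorem (van der Vaart and Wellner (1996), Theorem 3.11.2), that law is then a convolution of $\mathcal N(0,V)$ with some other law, where

$$V=\sup_h\kappa(h)^2/I(h)$$

is the *information bound*, assumed finite.

**Theorem 2.** (i) *Both experiments are LAN along $F_{n,h}$, $h\in\mathcal H$, with*

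$$I^{\rm rc}(h)=p\|h\|^2,\qquad I^{\rm cs}(h)=p^2q\|Th\|^2.$$

(ii) *In every stable tail model in which $\|\kappa\|=\sup_{v\in\mathcal V}|\kappa(v)|/\|v\|_+$ is positive and finite, $V^{\rm rc}=\|\kappa\|^2/p$ and*

$$V^{\rm rc}/V^{\rm cs}=p(1-p).$$

(iii) *Under the conditions of Theorem 1, $\widehat\gamma_1^{(H)}$ is regular in the Pareto model and $\widehat\gamma_1^{(ML)}$ is regular in the generalized Pareto model. Their asymptotic variances equal the respective bounds $V^{\rm cs}$.*

Theorem 2 compares the experiments at the same threshold. Since the bias in (7) is smaller, current status data can afford a lower threshold. Our last theorem accounts for this, and it places no restriction on the estimators.

Let $\gamma_1>0$ and $\overline F(x)=Cx^{-1/\gamma_1}$ for $x\ge x_0$, and let $G$ satisfy (3). Fix $\beta,L>0$. Let $\mathcal F_n$ consist of the absolutely continuous dfs $F^*$ for which there is a $\gamma_1^*>0$ with

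$$|\gamma_1^*x\lambda_{F^*}(x)-1|\le Lx^{-\beta}\quad(x\ge x_0),\qquad|\gamma_1^*-\gamma_1|+|C^*-C|\le(\log n)^{-2}, \tag{9}$$

where $C^*=\lim_{x\to\infty}x^{1/\gamma_1^*}(1-F^*(x))$.

Fix $\alpha\in(0,\frac12)$ and put $z=\Phi^{-1}(1-\alpha)$. Let $\Delta_n$ be the infimum of all $\Delta$ for which some, possibly randomized, estimator $\widetilde\gamma$ satisfies

$$\mathbb P_{F^*}(\widetilde\gamma>\gamma_1^*+\Delta)\le\alpha\quad\text{and}\quad\mathbb P_{F^*}(\widetilde\gamma<\gamma_1^*-\Delta)\le\alpha\qquad\text{for all }F^*\in\mathcal F_n.$$

Thus $2\Delta_n$ is the length of the shortest equal-tailed confidence interval of fixed length. The estimator may depend on $\mathcal F_n$ and $G$. The localization in (9) does not reveal $\gamma_1^*$, since $\Delta_n$ turns out to be polynomially small.

**Theorem 3.** *Put $r=-\rho=\beta\gamma$. Define $t$ and $k$ by $k=n\overline H(t)$ and $\sqrt k\,Lt^{-\beta}=1$. Then*

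$$\Delta_n^{\rm rc}\sim\frac{\gamma_1}{\sqrt k}\left\{\frac{z^2(1+r)(1+2r)}{2r^2p}\right\}^{r/(1+2r)}$$

*and*

$$\Delta_n^{\rm cs}\sim\omega^{-r/(1+2r)}\Delta_n^{\rm rc}\sim\Delta^{\rm rc}_{\lfloor\omega n\rfloor},\qquad\text{where}\quad\omega=p(1-p)(1-\rho)^{-1/\rho}.$$

So $1/\omega$ current status observations replace one right-censored observation. The factor $(1-\rho)^{-1/\rho}$ lies between $1$ and $e$.

For complete data, optimal rates are due to Hall and Welsh (1984), optimal kernels to Csörgő *et al.* (1985) and minimax risk bounds to Drees (2001). The two-sided criterion goes back to Huber (1968). Matching a least favourable pair with a linear estimator, as we do below, is the method of Donoho (1994).

**Corollary 2.** *Suppose that each individual is inspected at finitely many random times, the last of which is $Y$. Let these times be independent of $X$ and have a fixed joint law, and suppose that the status is recorded at each of them. For these interval-censored data, $\Delta_n^{\rm rc}\le\Delta_n\le\Delta_n^{\rm cs}$. In particular, the optimal rate is the same for every such scheme.*

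The proofs rest on two lemmas. Write $s_i=s(Y_i)$ and $\overline F_i=\overline F(Y_i)$, and put

$$W_n^{\rm cs}(\phi)=\frac1{\sqrt k}\sum_{i=1}^n\phi(s_i)(\bar\delta_i-\overline F_i),\qquad W_n^{\rm rc}(\phi)=\frac1{\sqrt k}\sum_{i=1}^n\left\{\delta_i\phi(s(Z_i))-\int_{-\infty}^{Z_i}\phi(s(y))\,d\Lambda_F(y)\right\}.$$

**Lemma 1.** *Let $\phi_n$ be measurable functions with $|\phi_n(s)|\le Me^{cs}1\{s\ge-M\}$, where $c>0$.*

(a) *If $c<1$, then $k^{-1}\sum\bar\delta_i\phi_n(s_i)$ and $k^{-1}\sum\overline F_i\phi_n(s_i)$ both equal $q\langle\phi_n,1\rangle+o_{\mathbb P}(1)$, and $k^{-1}\sum\delta_i\phi_n(s(Z_i))=p\langle\phi_n,1\rangle+o_{\mathbb P}(1)$.*

(b) *If $c<\frac12$ and $\phi_n\to\phi$ pointwise, then $W_n^{\rm cs}(\phi_n)=W_n^{\rm cs}(\phi)+o_{\mathbb P}(1)$. Moreover, $W_n^{\rm cs}(\phi)\xrightarrow{d}\mathcal N(0,q\|\phi\|^2)$ and $W_n^{\rm rc}(\phi)\xrightarrow{d}\mathcal N(0,p\|\phi\|^2)$.*

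(c) *In probability, $s(C_{m+1})\to0$, $s(C_1)/\log k\to1$ and $\max_is(Z_i)/\log k\to1$.*

**Proof.** The point at which $s=-M$ tends to $\tau$. Hence, by (3), uniformly on $s\ge-M$,

$$d\Lambda_F=(p+o(1))\,ds,\qquad d\Lambda_G=(q+o(1))\,ds,\qquad\overline F=o(1). \tag{10}$$

Also $n\overline H(t)\sim k$. The mean measures $n\overline H\,d\Lambda_F$ and $n\overline H\,d\Lambda_G$ of the uncensored and censored observations therefore have densities

$$k(p+o(1))e^{-(1+o(1))s}\quad\text{and}\quad k(q+o(1))e^{-(1+o(1))s}. \tag{11}$$

In (a), the expectations have the stated form by dominated convergence. The part of each average with $s\le B$ has variance $O(1/k)$, and the remainder has arbitrarily small absolute mean when $B$ is large.

In (b), the summands are i.i.d. and centred. The variances of $W_n^{\rm cs}(\phi)$ and $W_n^{\rm rc}(\phi)$ are $(n/k)\int\phi^2F\overline H\,d\Lambda_G$ and $(n/k)\int\phi^2\overline H\,d\Lambda_F$. By (11), these have the stated limits, and the variance of $W_n^{\rm cs}(\phi_n-\phi)$ tends to zero. Lyapunov's condition holds with any exponent $2+\zeta>2$ such that $(2+\zeta)c<1$.

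For (c), part (a) shows that $(1+o_{\mathbb P}(1))me^{-x}$ censored observations have $s>x$, for each fixed $x$. By (11), the expected number of censored observations beyond $(1-\eta)\log k$ is $k^{\eta+o(1)}$, and the expected number of $Z$'s beyond $(1+\eta)\log k$ is $k^{-\eta+o(1)}$. These counts are binomial, so (c) follows. $\square$

The second lemma is the exponential case of the isometry between scores for densities and scores for hazard rates (Ritov and Wellner (1988), Efron and Johnstone (1990)).

**Lemma 2.** *For $h\in\mathcal H$,*

$$\|Ph\|=\|Th\|\qquad\text{and}\qquad\|Ph\|_+^2=\|Th\|_+^2+\langle Ph,1\rangle_+^2.$$

**Proof.** Almost everywhere, $(Th)'=Th-h$, so $(Ph+Th)'=Th$. Consequently,

$$\frac d{ds}\{(Ph+Th)^2e^{-s}\}=\{(Th)^2-(Ph)^2\}e^{-s}.$$

The function being differentiated vanishes at $+\infty$ because $b<\frac12$. It vanishes at $-\infty$ because there $Ph=0$ and $Th=O(e^s)$. Integrate over $\mathbb R$ and over $[0,\infty)$, and note that $(Ph+Th)(0)=\langle Ph,1\rangle_+$ by partial integration. $\square$

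We also use the polarized forms of these identities.

**Proof of Theorem 1.** Write $\gamma^\pm=\max(\pm\gamma,0)$. Choose $b\in(\gamma^-,\frac12)$, and then $\eta>0$ with

$$(1+\eta)b<\tfrac12<(1-\eta)(1-b-\eta).$$

On the window $-1\le s\le(1+\eta)\log k$ we have $k^{-1/2}e^{bs}\to0$ uniformly. By Lemma 1(c), this window contains all terms of (4) with probability tending to one.

Both families $Q$ can be reparametrized with $t$ in place of $C_{m+1}$, without changing $\xi$. With $\xi=\gamma_1+\theta_1$, we write $\log Q$ as

$$l_\theta(y)=\log\overline F(t)+\theta_0-\frac{\log(y/t)}{\gamma_1+\theta_1}$$

in the Hill case, and as

$$l_\theta(y)=\log\overline F(t)+\theta_0-\int_0^x\frac{dv}{1+\theta_2+(\gamma_1+\theta_1)v},\qquad x=\frac{y-t}{a(1/\overline F(t))},$$

in the ML case. Dots denote derivatives in $\theta$. We claim that for every $B$, uniformly on the window and in $|\theta|\le Bk^{-1/2}$,

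$$\partial_\theta^jl_\theta=O(e^{jbs})\quad(j=1,2,3),\qquad\sqrt k(\log\overline F-l_0)=O(e^{bs}). \tag{12}$$

We also claim that, for fixed $s$, $\dot l_0\to\psi(s)$ and $\sqrt k(\log\overline F-l_0)\to\chi(s)$, where $\psi_0=1$ and

$$\begin{aligned}&\text{Hill:}&&\psi_1'=p/\gamma_1,&&\chi'=\mu(p/\gamma_1)e^{\rho s};\\&\text{ML:}&&\psi_1'=p^2g,\quad\psi_2'=pe^{-\gamma s},\quad&&\chi''+\gamma\chi'=\mu p^2e^{\rho s}.\end{aligned} \tag{13}$$

To see this, note that $y=U(e^{ps}/\overline F(t))$ and $\log\overline F(y)=\log\overline F(t)-ps$. We use the uniform inequalities in de Haan and Ferreira (2006), Theorems B.2.18 and 2.3.6. They imply that, for every $\zeta>0$ and uniformly in $x\ge e^{-1}$ and large $u$, the left-hand sides of (5) and (6) are $O(x^\zeta)$ and $O(x^{\max(\gamma_1,0)+\zeta})$, respectively. In the Hill case the claims follow at once.

In the ML case, take $\zeta<b-\gamma^-$ and put $\tilde x=p\int_0^se^{\gamma u}du$, so that $1+\gamma_1\tilde x=e^{\gamma s}$. Then $x-\tilde x=O(k^{-1/2}e^{(\gamma^++\zeta)s})$, and hence

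$$\frac{x-\tilde x}{1+\gamma_1\tilde x}=O(k^{-1/2}e^{(\gamma^-+\zeta)s})=o(1).$$

Since $\log\overline F-l_0=\int_{\tilde x}^x(1+\gamma_1v)^{-1}dv$, this gives the second bound in (12). Together with (6), it also gives

$$\chi(s)=\mu p^2e^{-\gamma s}\int_0^se^{\gamma v}\int_0^ve^{\rho u}\,du\,dv.$$

For $v$ between $0$ and $x$ we have $(1+|v|)/(1+\gamma_1v)=O(e^{(\gamma^-+\zeta)s})$. The denominator in $l_\theta$ is therefore $(1+o(1))(1+\gamma_1v)$. A derivative of order $j$ in $(\theta_1,\theta_2)$ is then bounded by a constant times

$$\left|\int_0^x\frac{(1+|v|)^j}{(1+\gamma_1v)^{j+1}}\,dv\right|=O\big((2+s)e^{j(\gamma^-+\zeta)s}\big).$$

This proves (12). The substitution $v=p\int_0^ue^{\gamma w}dw$ in the first derivatives gives $\psi_1$ and $\psi_2$.

We now expand the criterion. Its normalized gradient at $0$ and its normalized Hessian are

$$\frac1{\sqrt k}\sum\dot l_0(\bar\delta_i-\overline F_i)+\frac1{\sqrt k}\sum\dot l_0(\overline F_i-e^{l_0})\qquad\text{and}\qquad\frac1k\sum\{\ddot l_\theta(\bar\delta_i-e^{l_\theta})-\dot l_\theta\dot l_\theta^{\top}e^{l_\theta}\}.$$

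In all three sums, the range of (4) may be replaced by $0<s_i\le(1+\eta)\log k$ at a cost of $o_{\mathbb P}(1)$. We check the two ends in turn.

- By Lemma 1(c), the change at the lower end involves only terms with $|s_i|\le\epsilon$, for arbitrarily small $\epsilon$. In the first sum it is $O_{\mathbb P}(\sqrt\epsilon)$, by Kolmogorov's maximal inequality given the $Y_i$. In the other two it is $O_{\mathbb P}(\epsilon)$.
- The change at the upper end involves only terms with $s_i>(1-\eta)\log k$. By (11) and (12), their absolute values contribute $O_{\mathbb P}(k^{1/2-(1-\eta)(1-b-\eta)})=o_{\mathbb P}(1)$ to the gradient and $o_{\mathbb P}(1)$ to the Hessian.

By (12), we have $e^{l_\theta}=(1+o(1))\overline F$, $\dot l_\theta=\dot l_0+o(e^{bs})$ and $\ddot l_\theta=\ddot l_0+o(e^{2bs})$, all uniformly. Lemma 1 now shows that the gradient is

$$W_n^{\rm cs}(\psi1_{(0,\infty)})+q\langle\psi,\chi\rangle_++o_{\mathbb P}(1).$$

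It also shows that the Hessian tends to $-qJ$ in probability, uniformly in $|\theta|\le Bk^{-1/2}$. Here $J=\langle\psi,\psi^\top\rangle_+$, which is positive definite. Since $B$ is arbitrary, with probability tending to one there is a local maximum $\widehat\theta$ satisfying

$$\sqrt k\,\widehat\theta=J^{-1}\{q^{-1}W_n^{\rm cs}(\psi1_{(0,\infty)})+\langle\psi,\chi\rangle_+\}+o_{\mathbb P}(1). \tag{14}$$

Let $\psi^*$ be the component of $J^{-1}\psi$ that corresponds to $\theta_1$. The limit law of $\sqrt k\,\widehat\theta_1$ is normal, with mean $\langle\psi^*,\chi\rangle_+$ and variance $\|\psi^*\|_+^2/q$.

It remains to compute these. Since $\langle\psi^*,1\rangle_+=0$, Lemma 2 gives

$$\langle\psi^*,f\rangle_+=\langle R,Tf'\rangle_+,\qquad R=T(\psi^{*\prime}), \tag{15}$$

for every $f$ of the form $Ph$ on $[0,\infty)$.

The $\psi_j'$ span the space $\mathcal V$ of the Pareto or generalized Pareto model. On this space $(v'+\gamma v)/p^2$ is a constant, equal to $1$ for $\psi_1'$ and to $0$ for $\psi_2'$. The operator $T$ is injective, commutes with differentiation and fixes constants. So it maps $\mathcal V$ onto itself and preserves $v'+\gamma v$. By (15), $R$ is therefore the element of $\mathcal V$ with

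$$\langle R,v\rangle_+=(v'+\gamma v)/p^2\qquad\text{for all }v\in\mathcal V. \tag{16}$$

In the Hill case, $R=\gamma/p^2$. Since $Te^{\rho s}=e^{\rho s}/(1-\rho)$, relations (13) and (15) give (7).

In the ML case, direct integration shows that $R=p^{-2}(1+\gamma)\{(1+2\gamma)g-1\}$ satisfies (16). Hence $\|R\|_+^2=(1+\gamma)^2/p^4$. By (13), $T\chi'$ equals

$$\frac{\mu p^2}{1-\rho}\int_0^se^{-\gamma(s-u)}e^{\rho u}\,du$$

plus a multiple of $e^{-\gamma s}$, which is orthogonal to $R$. The inner product of the integral with $p^2R$ is $(1+\gamma)/\{(1-\rho)(1+\gamma-\rho)\}$. This gives (8). $\square$

Suppose that $C_1$ in (4) is replaced by $C_{\lceil m/2\rceil}$. Then $s(C_{\lceil m/2\rceil})\to\log2$ in probability, so the window can be taken to be $[-1,1]$. On this window the quantities in (12) are bounded for every $\gamma$, and the upper end is handled like the lower end. Thus (14) holds for every real $\gamma_1$, with $(0,\log2)$ in place of $(0,\infty)$ throughout. This is the trimmed estimator mentioned after Theorem 1.

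**Proof of Corollary 1.** We have $\log\widehat x=\log t+\widehat\gamma_1^{(H)}(\log d_n+\widehat\theta_0)$, with $\widehat\theta_0=O_{\mathbb P}(k^{-1/2})$. For $\rho_1<0$, the uniform inequality shows that the left-hand side of (5) is bounded on $x\ge1$. Hence $\log U(1/\varepsilon_n)=\log t+\gamma_1\log d_n+O(k^{-1/2})$. Subtract and apply (7). $\square$

**Proof of Theorem 2.** (i) Let $h\in\mathcal H$ have exponent $b$. Choose $\eta>0$ with $(1+\eta)b<\frac12$, and define $y^*$ by $s(y^*)=(1+\eta)\log k$. For $y\le y^*$, both $k^{-1/2}h$ and $D=pk^{-1/2}Ph$ tend to zero uniformly, and $\overline F_{n,h}=\overline Fe^{-D}$ for large $n$.

With probability tending to one, no $Z_i$ exceeds $y^*$. The log-likelihood ratio for the data (1) is then

$$\sum_i\{\delta_i\log(1+k^{-1/2}h(s(Z_i)))-D(s(Z_i))\}=W_n^{\rm rc}(h)-\tfrac12p\|h\|^2+o_{\mathbb P}(1),$$

by Lemma 1.

For the data (2), on the same event, all individuals with $Y_i>y^*$ have $\delta_i=1$. Each of them contributes $O(\overline F_i+\overline F_{n,h}(Y_i))$. The sum of these bounds has expectation $O(n\overline H(y^*))=o(1)$. With $D_i=D(s_i)$, each of the other individuals contributes

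$$-\bar\delta_iD_i+\delta_i\log\frac{1-\overline F_ie^{-D_i}}{1-\overline F_i}=-D_i\,\frac{\bar\delta_i-\overline F_i}{1-\overline F_i}-\frac{1+o(1)}2\,\delta_i\overline F_iD_i^2.$$

Since $\overline F_i=o(1)$ uniformly wherever $D_i\ne0$, Lemma 1 shows that the total is

$$-pW_n^{\rm cs}(Ph)-\tfrac12p^2q\|Ph\|^2+o_{\mathbb P}(1). \tag{17}$$

Both leading terms are linear in $h$, so Lemma 1(b) gives their joint asymptotic normality over finitely many $h$. Lemma 2 completes the proof of (i).

(ii) Fix $v\in\mathcal V$ and minimize the information over all $h$ with restriction $v$. For the data (1) the minimum is $p\|v\|_+^2$, which gives $V^{\rm rc}$.

For the data (2), Lemma 2 gives $\|Ph\|^2\ge\|Tv\|_+^2$. On the negative half-line, take $h=-\epsilon^{-1}Tv(0)1_{[-\epsilon,0)}$. Then $\langle Ph,1\rangle_+=0$, and $\int_{-\infty}^0(Ph)^2e^{-s}ds\to0$ as $\epsilon\downarrow0$. So the lower bound is the infimum, and

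$$V^{\rm cs}=\frac1{p^2q}\sup_{v\in\mathcal V}\frac{\kappa(v)^2}{\|Tv\|_+^2}. \tag{18}$$

Extend $\kappa$ by continuity to the closure $\overline{\mathcal V}$ of $\mathcal V$ in $\|\cdot\|_+$. The map $u\mapsto v(\cdot+u)$ is continuous in this norm, and $\|v(\cdot+u)\|_+\le e^{u/2}\|v\|_+$. Hence $Tv=\int_0^\infty v(\cdot+u)e^{-u}du$ converges as a Bochner integral. By stability,

$$Tv\in\overline{\mathcal V}\qquad\text{and}\qquad\kappa(Tv)=\kappa(v).$$

Moreover, as $\epsilon\downarrow0$,

$$T\left(\frac{v-e^{-\epsilon}v(\cdot+\epsilon)}\epsilon\right)=\frac1\epsilon\int_0^\epsilon v(\cdot+u)e^{-u}\,du\longrightarrow v,$$

so $T\mathcal V$ is dense in $\overline{\mathcal V}$. The supremum in (18) is therefore $\sup_v\kappa(Tv)^2/\|Tv\|_+^2=\|\kappa\|^2$.

(iii) Let $h$ have restriction $v\in\mathcal V$. By (14), (17) and Le Cam's third lemma, passing from $F$ to $F_{n,h}$ shifts the limit law of $\sqrt k\,\widehat\theta_1$ by

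$$-p\langle\psi^*,Ph\rangle_+=-p\langle R,Tv\rangle_+=-(v'+\gamma v)/p=\kappa(v).$$

So the estimators are regular. By (16), $\|\kappa\|=p\|R\|_+$. Thus $V^{\rm cs}=\|R\|_+^2/q$, which is the variance found in Theorem 1. $\square$

**Proof of Theorem 3.** Here $s=\gamma^{-1}\log(x/t)$ and $\sqrt k\,Lx^{-\beta}=e^{-rs}$ for $x\ge x_0$. The threshold solves $t^{2\beta}/\overline H(t)=L^2n$, and $\overline H$ is regularly varying with index $-1/\gamma$. It follows that $\log t=O(\log n)$ and that $k^{-1/2}$ is regularly varying in $n$ with index $-r/(1+2r)$.

We treat both experiments together. For $d>0$, define $s_*$ and $w$ by

$$e^{-rs_*}=d,\quad w=p\quad\text{(rc)};\qquad e^{-rs_*}=(1+r)d,\quad w=p^2q\quad\text{(cs)}.$$

Put

$$h(s)=(d-e^{-rs})1\{s>s_*\},\qquad K(s)=d(1-e^{-r(s-s_*)})1\{s>s_*\}.$$

In the first case $h=K$. In the second case $Th=K$: for $s\ge s_*$ we have $Th=d-e^{-rs}/(1+r)$, and for $s<s_*$ we have $Th(s)=e^{s-s_*}Th(s_*)=0$. In both cases,

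$$|h-d|\le e^{-rs}\ \text{ on }\mathbb R,\qquad I(h)=w\|K\|^2=wd^2e^{-s_*}\frac{2r^2}{(1+r)(1+2r)}.$$

Note that $we^{-s_*}$ equals $pd^{1/r}$ in the first case and $\omega pd^{1/r}$ in the second. Choose $d$ so that $I(h)=z^2$. All assertions of the theorem follow once we prove

$$\sqrt k\,\Delta_n\longrightarrow\gamma_1d. \tag{19}$$

*Lower bound.* Fix $\vartheta\in(0,1)$. The dfs $F_\pm=F_{n,\pm\vartheta h}$ have indices $\gamma_{1,\pm}=\gamma_1/(1\pm\vartheta dk^{-1/2})$. For large $n$ and all $x\ge x_0$,

$$|\gamma_{1,\pm}\,x\lambda_{F_\pm}(x)-1|=\frac{\vartheta k^{-1/2}|h-d|}{1\pm\vartheta dk^{-1/2}}\le Lx^{-\beta}.$$

Their constants $C^*$ equal $C+O(k^{-1/2}\log t)$. So both belong to $\mathcal F_n$.

If $2\Delta_n<\gamma_{1,-}-\gamma_{1,+}$, then comparing a suitable estimator with the midpoint of the two indices gives a test between $F_+$ and $F_-$ whose error probabilities are both at most $\alpha$. By Theorem 2(i) and the Neyman–Pearson lemma, the smallest sum of error probabilities tends to $2\Phi(-\vartheta z)>2\alpha$. Hence $\liminf\sqrt k\,\Delta_n\ge\vartheta\gamma_1d$. Now let $\vartheta\uparrow1$.

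*Upper bound.* Take any sequence $F_n\in\mathcal F_n$, with indices $\gamma_{1,n}$. For $s>s_*$, write

$$\gamma_{1,n}\,x\lambda_{F_n}(x)=1+k^{-1/2}e_n(s),\qquad|e_n(s)|\le e^{-rs},$$

and put $e_n=0$ elsewhere. We keep the scale $s$ defined by $F$. By (9), $\overline F_n(t)\sim\overline F(t)$, and (10) holds for $F_n$. So parts (a) and (b) of Lemma 1 hold under $F_n$, with $F_n$ replacing $F$ in $\overline F_i$ and in the two statistics $W_n$.

We shall construct estimators, not depending on the sequence $F_n$, such that

$$\sqrt k\left(\frac{\widetilde\gamma}{\gamma_{1,n}}-1\right)=\frac{N_n+B_n}{\langle K,1\rangle}+o_{\mathbb P}(1),\qquad N_n\xrightarrow{d}\mathcal N\left(0,\frac{\|K\|^2}w\right),\quad|B_n|\le\langle K,d-K\rangle. \tag{20}$$

This suffices. Since $w\|K\|^2=z^2$, the upper $\alpha$-quantile of the limit of $N_n$ is $\|K\|^2$. Furthermore, $\|K\|^2+\langle K,d-K\rangle=d\langle K,1\rangle$. So for every $d'>d$ and $\Delta=\gamma_1d'/\sqrt k$, both error probabilities have upper limit less than $\alpha$. The sequence $F_n$ is arbitrary, so this holds uniformly over $\mathcal F_n$, and (19) follows.

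For the data (1), take

$$\widetilde\gamma=\sum_i\int_{x_0}^{\max(Z_i,x_0)}K(s(x))\,\frac{dx}x\Big/\sum_i\delta_iK(s(Z_i)).$$

Then, for large $n$,

$$\sqrt k\left(\frac{\widetilde\gamma}{\gamma_{1,n}}-1\right)=-\frac{W_n^{\rm rc}(K)+(\gamma/\gamma_{1,n})\,k^{-1}\sum_iP(Ke_n)(s(Z_i))}{k^{-1}\sum_i\delta_iK(s(Z_i))}.$$

We have $\langle P(Ke_n),1\rangle=\langle K,e_n\rangle$. So Lemma 1 gives (20) with $N_n=-W_n^{\rm rc}(K)/p$ and $B_n=-\langle K,e_n\rangle$. The bound on $B_n$ holds because $e^{-rs}=d-K$ for $s>s_*$.

For the data (2), put $f=Ph$. This function vanishes for $s\le s_*$, and

$$\langle f,1\rangle=\langle h,1\rangle=e^{-s_*}Th(s_*)=0.$$

From now on, sums run over $s_i>s_*$. Let $\widetilde\gamma=1/\widehat\nu$, where $\widehat\nu$ solves

$$\Psi(\nu):=\frac{\sum f(s_i)Y_i^{-\nu}}{\sum Y_i^{-\nu}}=\frac{\sum f(s_i)\bar\delta_i}{\sum\bar\delta_i},\qquad|\nu-1/\gamma_1|\le1/\log n. \tag{21}$$

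If there is no unique solution, define $\widetilde\gamma$ arbitrarily.

Let $s(y_*)=s_*$ and $\pi_i(\nu)=\overline F_n(y_*)(Y_i/y_*)^{-\nu}$. Uniformly in $i$ and in the range of $\nu$ in (21), $\pi_i(\nu)/\overline F_n(Y_i)-1=o(1)e^{s_i/4}$. The function $\Psi$ is the mean of the $f(s_i)$ with weights $\pi_i(\nu)$, and $\Psi'$ is $-\gamma$ times their weighted covariance with the $s_i$. By Lemmas 1(a) and 2, uniformly in $\nu$,

$$\Psi(\nu)\xrightarrow{\mathbb P}0,\qquad\Psi'(\nu)\xrightarrow{\mathbb P}-\gamma e^{s_*}\langle Ph,P1_{(s_*,\infty)}\rangle=-\gamma e^{s_*}\langle K,1\rangle<0. \tag{22}$$

At $\nu_n=1/\gamma_{1,n}$, the right-hand side of the equation in (21) minus $\Psi(\nu_n)$ equals

$$\sum\{f(s_i)-\Psi(\nu_n)\}\{\bar\delta_i-\pi_i(\nu_n)\}\Big/\sum\bar\delta_i.$$

Here $\pi_i(\nu_n)=\overline F_n(Y_i)\exp\{\gamma\nu_nk^{-1/2}Pe_n(s_i)\}$, the functions $Pe_n$ are uniformly bounded, and $\gamma\nu_n\to p$. By Lemma 1, the numerator is

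$$\sqrt k\,\{W_n^{\rm cs}(f)-pq\langle f,Pe_n\rangle+o_{\mathbb P}(1)\},$$

and the denominator is $kqe^{-s_*}(1+o_{\mathbb P}(1))$.

Together with (22), this shows that (21) has a unique solution with probability tending to one. The mean value theorem then gives the expansion in (20), with

$$N_n=W_n^{\rm cs}(f)/(pq),\qquad B_n=-\langle f,Pe_n\rangle.$$

By Lemma 2, $\|f\|=\|K\|$, so $N_n$ has the required limit. By the same lemma, $B_n=-\langle K,Te_n\rangle$. Finally, $K\ge0$ and $|Te_n|\le e^{-rs}/(1+r)=d-K$ for $s>s_*$, which gives the bound on $B_n$. $\square$

**Proof of Corollary 2.** The interval-censored data determine $(Y,\delta)$. In the other direction, the conditional law of $Y$ given $(Z,\delta)$ does not involve $F^*$, and neither does that of the earlier inspection times given $Y$. So the interval-censored data can be simulated from $(Z,\delta)$. $\square$

## 3. Examples

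We evaluate the results for the three pairs of distributions used in the simulations of EFG. All numbers are asymptotic values.

**Example 1 (Burr).** Let $\overline F(x)=(1+x^4/10)^{-1}$ and $\overline G(x)=(1+x/10)^{-1/2}$ for $x>0$. Then $\gamma_1=\frac14$, $p=\frac89$, $\rho_1=-1$ and $\rho=-\frac89$. At a given threshold, current status data retain the fraction $pq\approx0.099$ of the information.

The df $F$ satisfies (9) with $\beta=4$ and $L=C=10$. The optimal rate over this class is $n^{-8/25}$ in both experiments, and

$$\omega=\tfrac8{81}\left(\tfrac{17}9\right)^{9/8}\approx0.202.$$

The smaller bias thus doubles the efficiency. Erasing all lifetimes lengthens the shortest confidence interval by a factor of about $1.67$.

**Example 2 (reverse Burr).** Let $\overline F(x)=\{1+(10-x)^{-8}\}^{-1/2}$ and $\overline G(x)=\{1+(10-x)^{-1}/10\}^{-1/2}$ for $x<10$. Then $\gamma_1=-\frac14$, $p=\frac89$ and $\rho_1=-2$. In the generalized Pareto model, $V^{\rm rc}=(1+\gamma)^2/p^3\approx0.86$ and $V^{\rm cs}\approx8.72$.

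The endpoint $\tau$ is also the longest possible follow-up, and it may well be known. In that case the transformation $x\mapsto1/(\tau-x)$ leads to a Pareto-type problem with index $-\gamma_1$. The Hill-type estimator then has variance $\gamma_1^2/(p^2q)\approx0.71$. This is below the variance $0.77$ of the adapted ML-estimator of EFG, which uses the lifetimes but not the value of $\tau$.

**Example 3 (logistic).** Let $\overline F(x)=\overline G(x)=2/(1+e^x)$ for $x>0$. Then $\gamma_1=0$, $\rho_1=-1$ and $p=\frac12$, so $p(1-p)$ takes its largest value. In the generalized Pareto model, $V^{\rm rc}=8$ and $V^{\rm cs}=32$.

The estimators of EFG have asymptotic variance $p^{-2}=4$ here, which is less than $V^{\rm rc}$. By Theorem 2, they are not regular in this model. They rely on the two hazard rates being nearly proportional above the threshold, and a local change in the shape of $F$ alone disturbs that proportionality.

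## 4. Consequences for the AIDS survival study

The Australian AIDS data record each patient's date of diagnosis. To the extent that censoring is caused by the closing date of the study, they therefore contain the observations (2). EFG estimate $p$ by $0.28$ and $\gamma_1$ by $0.14$. We have not reanalysed the data, and the following figures take their estimates and their model (3) at face value.

With $p=0.28$, Theorem 2 says that the dates of diagnosis, together with the list of patients alive on the closing date, carry $20\%$ of the information about $\gamma_1$ at a given threshold. When the threshold is adjusted, Theorem 3 gives an efficiency between $20\%$ and $55\%$, depending on $\rho$. For every $\rho$, erasing all dates of death lengthens the shortest confidence interval asymptotically by a factor of less than $2.3$.

## References

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. *Extremes* **10** 151–174.

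Beirlant, J., Guillou, A. and Toulemonde, G. (2010). Peaks-over-threshold modeling under random censoring. *Comm. Statist. Theory Methods* **39** 1158–1179.

Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

Brahimi, B., Meraghni, D. and Necir, A. (2015). Gaussian approximation to the extreme value index estimator of a heavy-tailed distribution under random censoring. *Math. Methods Statist.* **24** 266–279.

Csörgő, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. *Ann. Statist.* **13** 1050–1077.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* New York: Springer.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29** 266–294.

Efron, B. and Johnstone, I.M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18** 38–62.

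Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. *Bernoulli* **14** 207–227.

Gardes, L. and Stupfler, G. (2015). Estimating extreme quantiles under random truncation. *TEST* **24** 207–227.

Groeneboom, P. and Wellner, J.A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Basel: Birkhäuser.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

Huang, J. and Wellner, J.A. (1995). Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1. *Statist. Neerlandica* **49** 153–163.

Huber, P.J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* **10** 269–278.

Liu, L. and Wang, Y. (2025). Binary outcome models with extreme covariates: Estimation and prediction. Preprint.

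Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: A unified full-range framework. arXiv:2605.13650.

Ritov, Y. and Wellner, J.A. (1988). Censoring, martingales, and the Cox model. *Contemp. Math.* **80** 191–219.

Sen, A. and Tan, F. (2007). Cure-rate estimation under Case-1 interval censoring. arXiv:math/0701358.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* New York: Springer.

Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. *Extremes* **17** 337–358.
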